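\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,array,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\defeq}{\coloneqq}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\SMax}{\textsc{SMax}}
\newcommand{\Level}{\textsc{Level}}
\newcommand{\Qv}{\mathsf Q_{\rm val}}
\newcommand{\Qg}{\mathsf Q_{\rm grad}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\AT}{AT}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcounter{algorithm}

\title{A Near-Optimal Subgradient Method for Convex Finite-Max Optimization\\
with Many Near-Active Components}
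\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to one logarithmic factor, the query complexity of minimizing
the maximum of $N$ convex Lipschitz functions when $k$ of them are nearly active
at every $\eps$-optimal point. Under this localized condition, Gladin, Popova
and Babinskii (2026) use $\widetilde O((N/k)\eps^{-2})$ component values.
Ball-oracle acceleration ignores the condition and uses
$\widetilde O(N\eps^{-2/3}+\eps^{-2})$. For $k\le\eps^{-2}$ we give a method
that uses
\[
  O\bigl(Nk^{-1/3}\eps^{-2/3}\log(2N)+\eps^{-2}\bigr)
\]
component values and $O(\eps^{-2})$ stochastic subgradients, under the same
condition and with the same oracles. The coefficient of $N$ improves on the
better of the two earlier bounds by a factor of up to $\eps^{-4/9}$. We also
prove that every randomized algorithm needs
$\Omega(\min\{Nk^{-1/3}\eps^{-2/3},(N/k)\eps^{-2}\})$ queries on this class.
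Hence the new method is near-optimal for $k\le\eps^{-2}$, and sampled-max
subgradient descent is near-optimal for larger $k$. At a further logarithmic
cost, the new method runs without knowing $k$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We consider the minimization of $F(x)=\max_{1\le i\le N}f_i(x)$ over a convex
set $\X$, where the components $f_i$ are convex and possibly nonsmooth. When $N$
is large, the expensive operation is a full scan, which evaluates every
component at one point. For a unit domain and unit Lipschitz constants, the
subgradient method reaches accuracy $\eps$ with $O(\eps^{-2})$ scans. In the
worst case, for large $N$, the equivalent of about $\eps^{-2/3}$ scans is
necessary and sufficient \citep{CarmonEtAl2021,AsiEtAl2021}.

\citet{Gladin2026} identified a structure that allows fewer queries. They assume
that, at every $\eps$-optimal point, the average of the $k$ largest components
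is within $\eps/4$ of the maximum. Nothing is assumed at other points. Their
Sampled-Max Subgradient Method (\SMax--SGM) then needs
$\widetilde O((N/k)\eps^{-2})$ component values. They prove a lower bound of
$\Omega(N/k)$ and leave the dependence on $\eps$ open. Their upper bound beats
the worst-case rate only when $k$ exceeds $\eps^{-4/3}$.

We show that near-activity helps well before that point. For $k\le\eps^{-2}$,
the right number of scans is $(k\eps^2)^{-1/3}$. For example, when
$k=\eps^{-4/3}$ and $N\ge\eps^{-2}$, both earlier bounds are
$\widetilde O(N\eps^{-2/3})$, while the true complexity is
$\widetilde\Theta(N\eps^{-2/9})$.

Our Truncated-Weights Subgradient Method (TW--SGM) rests on a trade-off in a
height $H$. Given a feasible target level, uniform sampling cheaply corrects
any point at which $k/2$ components exceed the level by $H$. All such
corrections together cost $O(N/(kH^2))$ values. Violations below $H$ are
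handled by multiplicative weights, with $\widetilde O(H/\eps)$ scans. The two
costs balance at $H=(\eps/k)^{1/3}$. A few components may still exceed the
level by much more than $H$, and the localized condition does not bound their
values. It does constrain the position of such a point relative to the
$\eps$-sublevel set. We use this to halve the domain while retaining a nearly
optimal point, and then repeat.

Our contributions are the following.
\begin{itemize}
\item Under the hypothesis of \citet[Theorem~2]{Gladin2026}, and for
$k\le\eps^{-2}$, we reduce the value-query bound to
$O(Nk^{-1/3}\eps^{-2/3}\log(2N)+\eps^{-2})$ while keeping $O(\eps^{-2})$
subgradient queries. The dependence on the failure probability $\delta$ drops
from $\delta^{-2}$ to $\log(2/\delta)$, and the spread of the component values
no longer appears (Theorem~\ref{thm:upper}).
\item We prove a lower bound for all $1\le k\le N$ that determines the
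complexity up to one logarithmic factor (Theorem~\ref{thm:lower} and
Corollary~\ref{cor:tight}). In particular, the two known savings cannot be
multiplied: the rate $\widetilde O((N/k)\eps^{-2/3}+\eps^{-2})$ is
unattainable.
\item The method also produces a lower bound on the optimal value. This gives a
stopping test and removes the need to know $k$ (Corollary~\ref{cor:adaptive}).
\end{itemize}

\paragraph{Notation.}
We use $[N]\defeq\{1,\ldots,N\}$ and $[t]_+\defeq\max\{t,0\}$. The norm
$\|\cdot\|$ is Euclidean, $\Pi_\Y$ is the projection onto $\Y$, and $\log$ is
the natural logarithm. The field with $q$ elements is $\mathbb F_q$. Constants
in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides logarithms.

\paragraph{Organization.}
Section~\ref{sec:related} compares our results with earlier work.
Section~\ref{sec:method} gives the method and the upper and lower bounds.
Section~\ref{sec:adaptive} treats unknown $k$, and
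Section~\ref{sec:conclusion} lists what remains open. The proofs are in the
appendices.

\section{Related Work}
\label{sec:related}

The closest work is \citet{Gladin2026}, from which we take the oracle model and
the localized condition. Their update is a special case of Ordered SGD
\citep{KawaguchiLu2020}. Their analysis follows a segment from a minimizer to
the boundary of a sublevel set, and our Lemma~\ref{lem:sparse} adapts that
argument. The average of the top $k$ components is the conditional value at risk
at level $k/N$. For this objective \citet{LevyEtAl2020} obtain
$\widetilde O((N/k)\eps^{-2})$ queries and a matching statistical lower bound,
which does not impose near-activity.

For general finite maxima, \citet{CarmonEtAl2021} apply ball-oracle acceleration
to obtain $\widetilde O(N\eps^{-2/3}+\eps^{-8/3})$ queries, and they prove an
$\Omega(N\eps^{-2/3})$ lower bound. \citet[Theorem~4]{AsiEtAl2021} improve the
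upper bound to $\widetilde O(N\eps^{-2/3}+\eps^{-2})$, with
$O(\eps^{-2}\log^2(1/\eps))$ subgradients. \citet{CarmonHausler2022} extend
this rate to distributionally robust objectives, including the top-$k$ average.
None of these rates decreases with $k$. For $k=1$ the localized condition always
holds, and our method recovers the rate of \citet{AsiEtAl2021} without a ball
oracle.

The building blocks of our method are classical. Width-dependent multiplicative
weights appear in \citet{PST1995}. \citet{ChristianoEtAl2011} treat large
violations separately to reduce the width, which also leads to a cube-root
trade-off. Subgradient steps on randomly chosen violated constraints are
studied by \citet{Polyak2001}. \citet{ShalevShwartzWexler2016} minimize the
maximal loss by running a mistake-bounded learner against multiplicative
weights. They sample from an equal mixture of the weights and the uniform
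distribution, as we do. What we add is a width reduction whose cost falls with
$k$, and a contraction argument that needs near-activity only on the sublevel
set.

Our lower bound hides a chain among the components, as in
\citet{CarmonEtAl2021}. Copying each link $k$ times would ensure near-activity,
but it would make each link $k$ times easier to find. We instead spread a link
over $k$ components by the secret-sharing scheme of \citet{Shamir1979}. The
distance of the underlying code \citep{ReedSolomon1960} gives near-activity.

Table~\ref{tab:related} collects the bounds.

\begin{table}[!htb]
\caption{Query bounds under the localized condition~\eqref{eq:condition}, for a
unit domain, unit moment bound and fixed confidence. A joint query returns a
value and a subgradient of one component.}
\label{tab:related}
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\toprule
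Result & Value queries & Subgradient queries\\
\midrule
\citet{AsiEtAl2021} & $\widetilde O(N\eps^{-2/3}+\eps^{-2})$ & $\widetilde O(\eps^{-2})$\\
\SMax--SGM \citep{Gladin2026} & $\widetilde O((N/k)\eps^{-2})$ & $O(\eps^{-2})$\\
\textbf{TW--SGM} (Theorem~\ref{thm:upper}, $k\le\eps^{-2}$)
 & $\widetilde O(Nk^{-1/3}\eps^{-2/3})+O(\eps^{-2})$ & $O(\eps^{-2})$\\
\midrule
Lower bound, $k=1$ \citep{CarmonEtAl2021}
 & \multicolumn{2}{c}{$\Omega(N\eps^{-2/3})$ joint queries}\\
Lower bound \citep{Gladin2026} & $\Omega(N/k)$ & unrestricted\\
\textbf{Lower bound} (Theorem~\ref{thm:lower})
 & \multicolumn{2}{c}{$\Omega(\min\{Nk^{-1/3}\eps^{-2/3},(N/k)\eps^{-2}\})$ joint queries}\\
\bottomrule
\end{tabular}
\end{table}

\section{TW--SGM and Localized Guarantees}
\label{sec:method}

The problem is
\begin{equation}
  F^\star\defeq\min_{x\in\X}F(x),\qquad F(x)\defeq\max_{i\in[N]}f_i(x).
  \label{eq:problem}
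\end{equation}
Here $\X\subseteq\mathbb R^d$ is a nonempty compact convex set of diameter at
most $D$, and each $f_i:\mathbb R^d\to\mathbb R$ is convex. Queries are made at
pairs $(x,i)\in\X\times[N]$. A value query returns $f_i(x)$. A subgradient query
returns a random vector $g_i(x)$ that satisfies, given the history $\mathcal H$,
\[
  \E[g_i(x)\mid\mathcal H]\in\partial f_i(x),\qquad
  \E[\|g_i(x)\|^2\mid\mathcal H]\le G^2 .
\]
It follows that $F$ is $G$-Lipschitz on $\X$. For a target accuracy $\eps>0$,
put
\[
  \kappa\defeq(GD/\eps)^2 .
\]
We assume $\kappa\ge1$, since otherwise every point is $\eps$-optimal.

Let $\X_\xi\defeq\{x\in\X:F(x)\le F^\star+\xi\}$, and let $\AT_k(x)$ be the
average of the $k$ largest numbers among $f_1(x),\ldots,f_N(x)$. The localized
condition of \citet{Gladin2026} is
\begin{equation}
  \gap_k(\X_\eps)\defeq\sup_{x\in\X_\eps}\bigl[F(x)-\AT_k(x)\bigr]\le\frac\eps4 .
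  \label{eq:condition}
\end{equation}
Write $W\defeq\sup_{x\in\X_\eps}[F(x)-\min_if_i(x)]$. Their Theorem~2 implies
that, under~\eqref{eq:condition} and at fixed confidence, \SMax--SGM finds a
point of $\X_\eps$ with subgradient and value counts
\begin{equation}
  \Qg=O(\kappa),\qquad
  \Qv=O\!\left(\frac Nk\,\kappa\log\Bigl(2+\frac W\eps\Bigr)\right).
  \label{eq:smax}
\end{equation}

Call a point $v\in\X$ \emph{$\tau$-sparse} if fewer than $k/2$ indices satisfy
$f_i(v)>\tau$. Our main subroutine works on a compact convex set
$\Y\subseteq\X$ of diameter at most $\Delta$. It takes a level $c$, a tolerance
$\eta>0$ and a height $H\ge\eta$. Define
\[
  h_i(v)\defeq(f_i(v)-c)\,\mathbf 1\{f_i(v)-c\ge\eta\},\qquad
  \nu\defeq\frac{G^2\Delta^2}{\eta^2},\qquad
  M\defeq\frac{2\nu}N+\frac{4G^2\Delta^2}{kH^2}.
\]

\begin{center}
\refstepcounter{algorithm}\label{alg:level}
\fbox{\begin{minipage}{0.94\linewidth}
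\textbf{Algorithm \thealgorithm: \Level}\\
\textbf{Input:} $\Y,\Delta,c,\eta,H$, a count $L\in\mathbb N$, and
$\alpha\in(0,1)$.
\smallskip

\begin{tabular}{@{}r@{\hspace{0.55em}}p{0.9\linewidth}@{}}
1: & Choose any $v\in\Y$, and set $w_i=1$ for all $i$.\\
2: & \textbf{repeat} lines 3--6, which form one \emph{epoch}:\\
3: & \quad Set $p_i=w_i/\sum_jw_j$ for all $i$.\\
4: & \quad Do the following $N$ times. Record $v$. Draw $i$ with probability
 $\frac12p_i+\frac1{2N}$ and query $f_i(v)$. If $h_i(v)>0$, query $g_i(v)$ and
 set $v\leftarrow\Pi_\Y\bigl(v-h_i(v)g_i(v)/G^2\bigr)$.\\
5: & \quad Draw $u$ uniformly from the $N$ records of this epoch, and query
 $f_1(u),\ldots,f_N(u)$.\\
6: & \quad If $\sum_ip_ih_i(u)\le\eta$ and $u$ is $(c+H)$-sparse, \emph{accept}
 $u$ and multiply each $w_i$ by $1+\min\{[f_i(u)-c]_+,H\}/H$. Otherwise
 \emph{reject} $u$.\\
7: & \textbf{until} $L$ points have been accepted; \textbf{return} their
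 average $\bar x$.
\end{tabular}
\smallskip

\textbf{Abort} as soon as the number of subgradient queries would exceed
$2\nu/\alpha$, or the number of rejections exceeds $2M/\alpha$.
\end{minipage}}
\end{center}

The iterate $v$ is not reset between epochs. A single distance potential
therefore pays for all subgradient steps and all rejections.

\begin{lemma}
\label{lem:cost}
\Level\ makes at most $2\nu/\alpha$ subgradient queries and at most
\begin{equation}
  2NL+\frac1\alpha\left(8\nu+\frac{16NG^2\Delta^2}{kH^2}\right)
  \label{eq:level-cost}
\end{equation}
value queries. If $\min_\Y F\le c$, it aborts with probability at most $\alpha$.
\end{lemma}

The proof is in Appendix~\ref{app:cost} and does not use~\eqref{eq:condition}.

\subsection{Contraction and Localized Complexity}

The localized condition enters only through the next lemma, which locates
sparse points.

\begin{lemma}
\label{lem:sparse}
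Assume~\eqref{eq:condition}, and let $v\in\X$ be $\tau$-sparse.
\begin{enumerate}
\item[(a)] If $H\ge\eps/4$ and $\tau\le F^\star+\eps/4+H$, then
$y+\frac{\eps}{4H}(v-y)\in\X_\eps$ for every $y\in\X_{\eps/4}$.
\item[(b)] If $\tau\le F^\star+\eps/2$, then $F(v)\le\tau+\eps/2$.
\item[(c)] In all cases, $F^\star\le\tau+\eps/2$.
\end{enumerate}
\end{lemma}

The weights ensure that each component exceeds $c+H$ at only an $O(\eta/H)$
fraction of the accepted points. Part (a) controls the effect of those points.
We do not claim that $F(\bar x)$ is small. Instead, moving a good point halfway
towards $\bar x$ keeps it good.

\begin{proposition}
\label{prop:contraction}
Assume~\eqref{eq:condition}. Suppose that \Level\ returns $\bar x$, with
$H\ge\max\{\eps/4,10\eta\}$ and $L\ge(H/\eta)\log N$.
\begin{enumerate}
\item[(a)] We have $F^\star\le c+40\eta$.
\item[(b)] If $\eta\le\eps/20$ and $c\le F^\star+\eps/4$, then every $y\in\X$
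with $F(y)\le c$ satisfies
\[
  F\bigl(\tfrac12(\bar x+y)\bigr)\le c+10\eta .
\]
\end{enumerate}
\end{proposition}

Both results are proved in Appendix~\ref{app:contraction}. The full method uses
part (a) to locate $F^\star$ and part (b) to shrink the domain. Every domain it
uses is a scaled translate of $\X$, so projections onto $\X$ suffice to
implement it.

\begin{center}
\refstepcounter{algorithm}\label{alg:main}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm \thealgorithm: TW--SGM}\\
\textbf{Input:} $x_0\in\X$, the constants $G,D,\eps$, and an integer
$1\le k\le\min\{N,\kappa\}$.\\
Put $\rho=4GD/\sqrt k$, $J=\lceil\log_2(\rho/\eps)\rceil$,
$\omega_j=(3/4)^jGD$, and $n=\min\{j\ge0:\omega_j\le\eps/8\}$.
\medskip

\textbf{Phase I (level search).} Set $a_0=F(x_0)-GD$. For $j=0,\ldots,n-1$,
call \Level\ with
\[
  \Y=\X,\quad\Delta=D,\quad c=a_j+\frac{\omega_j}2,\quad
  \eta=\frac{\omega_j}{160},\quad\alpha=\frac1{16(n-j)^2},
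\]
\[
  \begin{cases}
   H=\omega_j/8,\quad L=1,&\text{if }\omega_j\ge\rho,\\
   H=2\omega_j(\rho/\omega_j)^{2/3},\quad L=\lceil(H/\eta)\log(2N)\rceil,
     &\text{if }\omega_j<\rho.
  \end{cases}
\]
Set $a_{j+1}=a_j+\omega_j/4$ if the call aborts, and $a_{j+1}=a_j$ otherwise.
Let $a=a_n$.
\medskip

\textbf{Phase II (contraction).} Set $\Y_0=\X$ and $c_0=a+\eps/8$. For
$j=0,\ldots,J$, call \Level\ on $\Y_j$ at level $c_j$, with $\Delta=2^{-j}D$ and
\[
  \eta_j=\frac{\eps}{160(j+1)^2},\quad
  H_j=\frac\eps4\,2^{2(J-j)/3},\quad
  L_j=\Bigl\lceil\frac{H_j}{\eta_j}\log(2N)\Bigr\rceil,\quad
  \alpha=\frac1{16(j+1)^2}.
\]
If the call aborts, \textbf{return} $(x_0,a)$. Otherwise let $\bar x_j$ be its
output, and set $\Y_{j+1}=\frac12(\bar x_j+\Y_j)$ and $c_{j+1}=c_j+10\eta_j$.
After the last call, \textbf{return} $(\bar x_J,a)$.
\end{minipage}}
\end{center}

\begin{theorem}
\label{thm:upper}
Let $1\le k\le\min\{N,\kappa\}$ and $\delta\in(0,1)$. Run
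Algorithm~\ref{alg:main} $K$ times, where $K$ is the smallest odd integer with
$K\ge8\log(1/\delta)$. Let $\widehat x$ be the returned point with the least
value of $F$, and let $\widehat a$ be the median of the returned numbers. On
every instance this uses
\begin{equation}
  \Qg=O\!\left(\kappa\log\frac2\delta\right),\qquad
  \Qv=O\!\left(\Bigl[\kappa+N\Bigl(\frac\kappa k\Bigr)^{1/3}\log(2N)\Bigr]
        \log\frac2\delta\right)
  \label{eq:upper}
\end{equation}
queries, and $\widehat a\le F^\star$ with probability at least $1-\delta$.
If~\eqref{eq:condition} holds, then
\[
  \mathbb P\bigl(\widehat a\le F^\star\le F(\widehat x)\le\widehat a+\eps\bigr)
  \ge1-\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:complexity}. Apart from logarithms, the term
proportional to $N$ is smaller than in~\eqref{eq:smax} by a factor of
$(\kappa/k)^{2/3}$. It is smaller than that of ball-oracle acceleration by a
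factor of $k^{1/3}$. The next theorem shows that no further polynomial gain is
possible.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $\kappa_0$ with the following property. Let
$1\le k\le N$, and let $G,D,\eps>0$ satisfy $\kappa\ge\kappa_0$. There is a
finite family of instances of~\eqref{eq:problem}, on a Euclidean ball of
diameter $D$, with exact subgradients of norm at most $G$. Every instance
satisfies~\eqref{eq:condition} and $W\le\eps$. If a randomized algorithm makes
at most $Q$ joint queries and returns a point of $\X_\eps$ with probability at
least $2/3$ on each instance, then
\begin{equation}
  Q=\Omega\!\left(N\min\Bigl\{\Bigl(\frac\kappa k\Bigr)^{1/3},\frac\kappa k\Bigr\}\right).
  \label{eq:lower}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For small $k$, the instances have
$\Theta((\kappa/k)^{1/3})$ stages. To pass one stage, an algorithm must find a
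constant fraction of $k$ hidden components, which takes $\Omega(N)$ queries.

We combine this with a classical fact. In sufficiently high dimension, and for
$\kappa$ above an absolute constant, any randomized algorithm needs
$\Omega(\kappa)$ value-and-subgradient queries to minimize one $G$-Lipschitz
convex function on a ball of diameter $D$ to accuracy $\eps$ with probability
$2/3$ \citep{NemirovskiYudin1983,WoodworthSrebro2017}. Taking all $f_i$ equal
places that problem in our class. Together with~\eqref{eq:smax} and
Theorems~\ref{thm:upper} and~\ref{thm:lower}, this gives the following.

\begin{corollary}
\label{cor:tight}
Let $\kappa$ exceed an absolute constant, and let $1\le k\le N$. Over all
dimensions and all instances satisfying~\eqref{eq:condition}, the optimal total
number of queries for success probability $2/3$ is
\[
  \widetilde\Theta\!\left(\kappa+
   N\min\Bigl\{\Bigl(\frac\kappa k\Bigr)^{1/3},\frac\kappa k\Bigr\}\right).
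\]
For $k\le\kappa$, TW--SGM attains this within a factor $O(\log(2N))$. For
$k>\kappa$, \SMax--SGM attains it within a factor $O(\log(2+W/\eps))$.
\end{corollary}

\section{Unknown Number of Near-Active Components}
\label{sec:adaptive}

As \citet{Gladin2026} point out, condition~\eqref{eq:condition} usually cannot
be checked in advance. Theorem~\ref{thm:upper} offers a way around this, because
its query bounds and its lower estimate $\widehat a$ remain valid when $k$ is
guessed incorrectly.

Let $k_\star$ be the largest integer $k\le\min\{N,\kappa\}$ that
satisfies~\eqref{eq:condition}. It exists because $\gap_1=0$. Put
$U=\lfloor\log_2\min\{N,\kappa\}\rfloor$. Run the procedure of
Theorem~\ref{thm:upper} for $k=2^U,2^{U-1},\ldots,1$, each time with failure
probability $\delta/(U+1)$. Stop as soon as $F(\widehat x)\le\widehat a+\eps$.

\begin{corollary}
\label{cor:adaptive}
Let $\Lambda=\log(2(U+1)/\delta)$. On every instance of~\eqref{eq:problem},
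with probability at least $1-\delta$, this procedure stops at a point of
$\X_\eps$ after
\[
  \Qg=O\bigl(\Lambda\kappa\log(2\kappa)\bigr),\qquad
  \Qv=O\Bigl(\Lambda\bigl[\kappa\log(2\kappa)+N(\kappa/k_\star)^{1/3}\log(2N)\bigr]\Bigr)
\]
queries.
\end{corollary}

The proof is at the end of Appendix~\ref{app:complexity}.

\section{Conclusion}
\label{sec:conclusion}

Near-activity of $k\le\eps^{-2}$ components on the $\eps$-sublevel set reduces
the required number of full scans from about $\eps^{-2/3}$ to about
$(k\eps^2)^{-1/3}$, and no further. For larger $k$, sampled-max subgradient
descent is already near-optimal.

One logarithmic factor remains between the upper and lower bounds. The lower
bound uses high dimension and counts joint queries, so faster rates may be
possible in fixed dimension. They may also be possible if the top-$k$ gap is
small on all of $\X$, or is much smaller than $\eps$. Our constants are not
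optimized, and we have not tested the method numerically.

\clearpage
\appendix

\section{Cost of the Level Subroutine}
\label{app:cost}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
The abort rule enforces the subgradient bound. Before the last epoch starts,
there have been at most $L-1$ acceptances and at most $2M/\alpha$ rejections.
Each epoch uses at most $2N$ values. The total is thus at most
$2N(L+2M/\alpha)$, which equals~\eqref{eq:level-cost}.

Now fix $y\in\Y$ with $F(y)\le c$, and consider the run with the abort rule
switched off. Number the steps of line~4 consecutively across epochs. Let $v_t$
be the point recorded at step $t$, let $p_t$ be the current weight distribution,
and put
\[
  e_t\defeq\sum_{i=1}^N\Bigl(\frac{p_{t,i}}2+\frac1{2N}\Bigr)h_i(v_t)^2 .
\]
After termination, keep $v_t$ constant and set $e_t=0$.

Condition on the history and on the index $i$ drawn at step $t$, and write
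$h=h_i(v_t)$. If $h>0$, the subgradient inequality gives
$\E\langle g_i(v_t),v_t-y\rangle\ge f_i(v_t)-f_i(y)\ge h$. Since the projection
is nonexpansive,
\[
  \E\|v_{t+1}-y\|^2\le\|v_t-y\|^2-\frac{2h^2}{G^2}+\frac{h^2}{G^2}
  =\|v_t-y\|^2-\frac{h^2}{G^2}.
\]
This also holds when $h=0$. Averaging over $i$ and summing over $t$ gives
\begin{equation}
  \E\sum_{t\ge1}e_t\le G^2\Delta^2 .
  \label{eq:energy}
\end{equation}
Step $t$ queries a subgradient only if $h_i(v_t)\ge\eta$, which has conditional
probability at most $e_t/\eta^2$. So the expected number of subgradient queries
is at most $\nu$.

Call step $t$ \emph{bad} if $v_t$ would be rejected in line~6 of its epoch. If
$\sum_ip_{t,i}h_i(v_t)>\eta$, Jensen's inequality gives $e_t\ge\eta^2/2$. If
$v_t$ is not $(c+H)$-sparse, then at least $k/2$ indices have $h_i(v_t)>H$,
because $H\ge\eta$. In that case $e_t\ge kH^2/(4N)$. Hence
\[
  \mathbf 1\{t\text{ is bad}\}\le e_t\Bigl(\frac2{\eta^2}+\frac{4N}{kH^2}\Bigr).
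\]
Given the steps of an epoch, the probability of rejection is its number of bad
steps divided by $N$. By~\eqref{eq:energy}, the expected number of rejections
is at most $M$. Markov's inequality shows that each of the two abort thresholds
is exceeded with probability at most $\alpha/2$.
\end{proof}

\section{Localization and Domain Contraction}
\label{app:contraction}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $z\in\X_\eps$. For the $k$ largest components, the nonnegative numbers
$F(z)-f_i(z)$ have mean at most $\eps/4$. At most $k/2$ of them can be $\eps/2$
or more. Therefore
\begin{equation}
  \bigl|\{i:f_i(z)>F(z)-\eps/2\}\bigr|\ge k/2
  \qquad\text{for all }z\in\X_\eps .
  \label{eq:half}
\end{equation}

(a) Put $\theta=\eps/(4H)\le1$ and $b=F^\star+\eps/4$. Suppose
$y+\theta(v-y)\notin\X_\eps$. By continuity, some $s\in(0,\theta)$ gives a point
$z=y+s(v-y)$ with $F(z)=F^\star+\eps$. By~\eqref{eq:half}, at least $k/2$
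indices have $f_i(z)-b>\eps/4$. For each of them, convexity and $f_i(y)\le b$
give
\[
  \eps/4<f_i(z)-b\le s\,(f_i(v)-b).
\]
Thus $f_i(v)>b+\eps/(4s)>b+H\ge\tau$, contradicting sparsity.

(b) Part (a) with $H=\eps/4$ gives $v\in\X_\eps$. If $F(v)>\tau+\eps/2$, then
\eqref{eq:half} at $z=v$ contradicts sparsity.

(c) This follows from (b) when $\tau\le F^\star+\eps/2$, and is immediate
otherwise.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contraction}]
Part (a) is trivial if $c\ge F^\star$, so in both parts we may assume
$c\le F^\star+\eps/4$. Let $u_1,\ldots,u_L$ be the accepted points.

\emph{Step 1: truncated violations.} Since $[f_i(u)-c]_+\le h_i(u)+\eta$, each
acceptance multiplies $\sum_iw_i$ by at most $1+2\eta/H$. The final total weight
is therefore at most $Ne^{2L\eta/H}\le e^{3L\eta/H}$. Using $1+t\ge2^t$ on
$[0,1]$ to bound the final $w_i$ from below, we get
\begin{equation}
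  \frac1L\sum_{s=1}^L\min\{[f_i(u_s)-c]_+,H\}\le\frac{3\eta}{\log2}\le5\eta
  \qquad\text{for every }i.
  \label{eq:mw}
\end{equation}
Define
\[
  B_i=\{s:f_i(u_s)>c+H\},\qquad\beta_i=\frac{|B_i|}L,\qquad
  E_i=\frac1L\sum_{s\notin B_i}[f_i(u_s)-c]_+ .
\]
Then~\eqref{eq:mw} reads $E_i+\beta_iH\le5\eta$. In particular,
$\beta_i\le1/2$.

\emph{Step 2: a convex combination for each component.} Let $y\in\X_{\eps/4}$
and $\theta=\eps/(4H)$. Every $u_s$ is $(c+H)$-sparse, so
Lemma~\ref{lem:sparse}(a) gives $z_s\defeq y+\theta(u_s-y)\in\X_\eps$. Let
$0<\sigma\le\eps/(\eps+20\eta)$ and $x_\sigma\defeq y+\sigma(\bar x-y)\in\X$.
For each $i$,
\[
  x_\sigma=y+\frac\sigma L\sum_{s\notin B_i}(u_s-y)
            +\frac\sigma{\theta L}\sum_{s\in B_i}(z_s-y).
\]
The coefficients in the two sums add up to
\[
  \sigma\Bigl(1-\beta_i+\frac{4\beta_iH}\eps\Bigr)
  \le\sigma\Bigl(1+\frac{20\eta}\eps\Bigr)\le1 .
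\]
So $x_\sigma$ is a convex combination of $y$, the $u_s$ with $s\notin B_i$, and
the $z_s$ with $s\in B_i$. We have $f_i(y)\le F(y)$ and
$f_i(z_s)\le F^\star+\eps\le F(y)+\eps$. Convexity of $f_i$ now gives
\begin{align}
  f_i(x_\sigma)-F(y)
  &\le\sigma\bigl[(1-\beta_i)(c-F(y))+E_i+4\beta_iH\bigr]\nonumber\\
  &\le\sigma\bigl[(1-\beta_i)(c-F(y))+20\eta\bigr].
  \label{eq:key}
\end{align}

\emph{Step 3: conclusions.} For (a), suppose $c<F^\star$. Let $y$ minimize $F$,
and let $i$ attain the maximum at $x_\sigma$. The left side of~\eqref{eq:key} is
then nonnegative. Since $1-\beta_i\ge1/2$, we obtain
$0\le(c-F^\star)/2+20\eta$, as required.

For (b), we have $y\in\X_{\eps/4}$, and $\sigma=1/2$ is allowed. Since
$c-F(y)\ge0$, inequality~\eqref{eq:key} gives, for every $i$,
\[
  f_i(x_{1/2})\le F(y)+\tfrac12(c-F(y))+10\eta\le c+10\eta .\qedhere
\]
\end{proof}

\section{Optimization and Query Complexity}
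\label{app:complexity}

Call a run of Algorithm~\ref{alg:main} \emph{good} if no call of \Level\ with
$\min_\Y F\le c$ aborts. Apply Lemma~\ref{lem:cost} to each call, conditionally
on the history before it. A run is then good with probability at least
$1-2\sum_{j\ge1}(16j^2)^{-1}\ge3/4$.

\begin{lemma}
\label{lem:good}
The output $(x,a)$ of a good run satisfies $a\le F^\star$.
If~\eqref{eq:condition} holds, it also satisfies $F(x)\le a+\eps$.
\end{lemma}

\begin{proof}
Lipschitz continuity gives $a_0\le F^\star\le a_0+\omega_0$. If call $j$ of
Phase~I aborts in a good run, then $F^\star>a_j+\omega_j/2>a_{j+1}$. Otherwise
$a_{j+1}=a_j$. By induction, $a\le F^\star$.

Now assume~\eqref{eq:condition}. We claim that $F^\star\le a_j+\omega_j$ for all
$j\le n$. If call $j$ aborts, then $a_{j+1}+\omega_{j+1}=a_j+\omega_j$. If it
returns, it suffices to show $F^\star\le c+\omega_j/4$, because
$c+\omega_j/4=a_{j+1}+\omega_{j+1}$. There are two cases.
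\begin{itemize}
\item Suppose $\omega_j\ge\rho$. Since $k\le\kappa$, we have $\rho\ge4\eps$.
The accepted point is $(c+\omega_j/8)$-sparse, so Lemma~\ref{lem:sparse}(c)
gives $F^\star\le c+\omega_j/8+\eps/2\le c+\omega_j/4$.
\item Suppose $\omega_j<\rho$. Since $j<n$, we have $\omega_j>\eps/8$, and so
$H\ge2\omega_j\ge\max\{\eps/4,10\eta\}$. Proposition~\ref{prop:contraction}(a)
gives $F^\star\le c+40\eta=c+\omega_j/4$.
\end{itemize}
This proves the claim. Hence $F^\star\le a+\eps/8=c_0$.

In Phase~II, each $\bar x_j$ lies in $\Y_j$. So the sets $\Y_j$ are nested,
compact and convex, with diameters at most $2^{-j}D$. The levels satisfy
\begin{equation}
  c_j\le a+\frac\eps8+\frac\eps{16}\sum_{i\ge1}\frac1{i^2}
  \le a+\frac\eps4\le F^\star+\frac\eps4 .
  \label{eq:levels}
\end{equation}
We show by induction that $\Y_j$ contains a point $y_j$ with $F(y_j)\le c_j$.
For $j=0$, take a minimizer of $F$. Given $y_j$, call $j$ does not abort,
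because the run is good. Its parameters satisfy $\eta_j\le\eps/20$ and
$H_j\ge\eps/4\ge10\eta_j$. By~\eqref{eq:levels} and
Proposition~\ref{prop:contraction}(b), the point
$y_{j+1}=\frac12(\bar x_j+y_j)\in\Y_{j+1}$ satisfies $F(y_{j+1})\le c_{j+1}$.

Thus every call in Phase~II returns. The last one has $H_J=\eps/4$, so its
accepted points are $\tau$-sparse with $\tau=c_J+\eps/4\le F^\star+\eps/2$. By
Lemma~\ref{lem:sparse}(b) and~\eqref{eq:levels}, each of them has objective
value at most $c_J+3\eps/4\le a+\eps$. By convexity, so does their average
$\bar x_J$.
\end{proof}

\begin{lemma}
\label{lem:count}
Every run of Algorithm~\ref{alg:main} makes $O(\kappa)$ subgradient queries and
$O(\kappa+N(\kappa/k)^{1/3}\log(2N))$ value queries.
\end{lemma}

\begin{proof}
Put $\lambda=(\kappa/k)^{1/3}\ge1$, so that $(\rho/\eps)^{2/3}=\Theta(\lambda)$.
For each call, let
\[
  Z\defeq\frac{16G^2\Delta^2}{kH^2}=\Bigl(\frac{\rho\Delta}{DH}\Bigr)^2 .
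\]
Computing $F(x_0)$ costs $N$ values. By Lemma~\ref{lem:cost}, it remains to
prove the following bounds on sums over all calls:
\begin{equation}
  \sum\frac\nu\alpha=O(\kappa),\qquad
  \sum\frac Z\alpha=O(\lambda),\qquad
  \sum L=O(\lambda\log(2N)).
  \label{eq:sums}
\end{equation}

\emph{Phase I.} Write $s=n-j\ge1$. Then $1/\alpha=16s^2$ and
$\omega_j>(4/3)^{s-1}\eps/8$. Hence
\[
  \nu=O\bigl(\kappa(3/4)^{2s}\bigr),\qquad
  \gamma_j\defeq(\rho/\omega_j)^{2/3}=O\bigl(\lambda(3/4)^{2s/3}\bigr).
\]
If $\omega_j<\rho$, then $Z=\gamma_j/4$ and $L=O(\gamma_j\log(2N))$. If
$\omega_j\ge\rho$, then $Z=64\gamma_j^3\le64\gamma_j$ and $L=1$. The second case
requires $(4/3)^j\le\sqrt k/4$, so it occurs $O(\log(2N))$ times. Summing over
$s$ proves~\eqref{eq:sums} for Phase~I.

\emph{Phase II.} Here $1/\alpha=16(j+1)^2$ and
$\rho/\eps\le2^J\le2\rho/\eps$. In particular, $2^{2J/3}=O(\lambda)$. Call $j$
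has
\[
  \nu=160^2(j+1)^44^{-j}\kappa,\qquad
  Z\le16\cdot2^{2(J-j)/3},\qquad
  L_j=O\bigl((j+1)^22^{2(J-j)/3}\log(2N)\bigr).
\]
Summing over $j$ proves~\eqref{eq:sums} for Phase~II.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:count}, with one further scan at each returned point,
gives~\eqref{eq:upper}. Conditionally on the earlier runs, each run is good with
probability at least $3/4$. By the Azuma--Hoeffding inequality, more than half
of the runs are good with probability at least $1-e^{-K/8}\ge1-\delta$.

On that event, some good run has $a\ge\widehat a$, and some good run has
$a\le\widehat a$. By Lemma~\ref{lem:good}, the first gives
$\widehat a\le F^\star$. Under~\eqref{eq:condition}, the second gives
$F(\widehat x)\le\widehat a+\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
With probability at least $1-\delta$, the conclusions of
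Theorem~\ref{thm:upper} hold for every value of $k$ that is tried. On that
event, a point that passes the stopping test lies in $\X_\eps$. The average
$\AT_k$ is nonincreasing in $k$, so~\eqref{eq:condition} holds for all
$k\le k_\star$. The procedure therefore stops at some $k>k_\star/2$. When we
sum~\eqref{eq:upper} over the values tried, the term $\kappa$ occurs at most
$U+1=O(\log(2\kappa))$ times. The terms $(\kappa/k)^{1/3}$ form a geometric
series with sum $O((\kappa/k_\star)^{1/3})$.
\end{proof}

\section{Query Lower Bound}
\label{app:lower}

By rescaling the argument and the function values, we may assume that $\eps=1$,
that $G=60$, and that $\X$ is the ball of radius $R=\sqrt\kappa/120$ centered at
the origin. Put $\kappa_0=75\cdot120^2$ and
\[
  \ell=\min\Bigl\{k,\Bigl\lfloor\frac\kappa{\kappa_0}\Bigr\rfloor\Bigr\},\qquad
  T=\Bigl\lfloor\Bigl(\frac\kappa{\kappa_0\ell}\Bigr)^{1/3}\Bigr\rfloor,\qquad
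  r=\Bigl\lceil\frac\ell{32}\Bigr\rceil,\qquad
  m=\Bigl\lfloor\frac Nk\Bigr\rfloor .
\]
These are positive integers, and $75\ell T^3\le R^2$. Fix a prime $q>\ell$ with
$q\ge6(mrT+1)T\kappa$. We regard $0,1,\ldots,\ell$ as distinct elements of
$\mathbb F_q$.

\subsection{Construction}

Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ of degree less
than $r$. Fix $k$ disjoint \emph{groups} of $m$ indices in $[N]$. Assign to each
group $g\in[k]$ a position $j(g)\in[\ell]$, using each position at most
$\lceil k/\ell\rceil\le2k/\ell$ times. Two distinct members of $\mathcal P$
agree at no more than $r-1<\ell/32$ positions. Therefore
\begin{equation}
  \bigl|\{g\in[k]:P(j(g))=P'(j(g))\}\bigr|\le k/16
  \qquad\text{for distinct }P,P'\in\mathcal P .
  \label{eq:distance}
\end{equation}

A \emph{block} is a real vector $z$ with one coordinate $z_\bullet$ and
coordinates $z_{j,b}$ for $0\le j\le\ell$ and $b\in\mathbb F_q$. For
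$P\in\mathcal P$, let $e(P)$ be the block with $z_\bullet=1$, with
$z_{j,P(j)}=1$ for each $j$, and with zeros elsewhere. Then
$\|e(P)\|^2=\ell+2$. Let
\[
  \mathcal C\defeq\Bigl\{\sum_{P\in\mathcal P}\lambda_Pe(P):\lambda_P\ge0\Bigr\}.
\]
This cone is finitely generated, so it is closed and convex. The optimization
variable $x$ consists of one block $x^{t,b}$ for each \emph{stage} $t\in[T]$ and
each \emph{address} $b\in\mathbb F_q$.

An instance is specified by polynomials $P_1,\ldots,P_T\in\mathcal P$ and, for
each stage $t$ and group $g$, an \emph{owner} $o_{t,g}$ in that group. Put
\[
  b_1=0,\qquad b_{t+1}=P_t(0),\qquad z^t=x^{t,b_t},\qquad
  d_{t,j}(z)=z_\bullet-z_{j,P_t(j)} .
\]
Thus the polynomial of one stage determines which block is used at the next.
The component $f_i(x)$ is the maximum of the following terms:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
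floor: & $1$; &\\
start: & $5T-z^1_\bullet$; &\\
links: & $z^t_{0,b_{t+1}}-z^{t+1}_\bullet$, & for $1\le t<T$;\\
cone terms: & $60\dist(z^t,\mathcal C)$, & for $t\in[T]$;\\
tests: & $d_{t,j(g)}(z^t)$, & for all $(t,g)$ with $o_{t,g}=i$.
\end{tabular}
\end{center}
Only the tests depend on $i$. Each $f_i$ is convex and $60$-Lipschitz. The
oracle returns $f_i(x)$ and the element of $\partial f_i(x)$ of least norm. This
answer depends only on the restriction of $f_i$ to a neighborhood of $x$.

\begin{lemma}
\label{lem:instance}
Every instance has $F^\star=1$, $\gap_k(\X_1)\le1/4$ and $W\le1$. Moreover,
every $x\in\X_1$ satisfies $z^T_{0,b_{T+1}}\ge3/4$.
\end{lemma}

\begin{proof}
Set $z^t=5Te(P_t)$ for all $t$, and set the other blocks to zero. This point has
squared norm $25T^3(\ell+2)\le R^2$, and every term except the floor vanishes
there. Hence $F^\star=1$. On $\X_1$ all components lie in $[1,2]$, so $W\le1$.

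Fix $x\in\X_1$ and a stage $t$. Every term is at most $2$ at $x$. Let
$z'=\sum_P\lambda_Pe(P)$ be the projection of $z^t$ onto $\mathcal C$. The cone
term gives $\|z^t-z'\|\le1/30$, so for $0\le j\le\ell$,
\[
  |d_{t,j}(z^t)-d_{t,j}(z')|\le\sqrt2/30\le1/20 .
\]
Let $\mu=\sum_{P\ne P_t}\lambda_P$. Since
$d_{t,j}(z')=\sum_{P:\,P(j)\ne P_t(j)}\lambda_P$,
inequality~\eqref{eq:distance} gives
\[
  d_{t,j}(z')\le\mu\quad(0\le j\le\ell),\qquad
  \frac1k\sum_{g=1}^kd_{t,j(g)}(z')\ge\frac{15}{16}\mu .
\]
Let $A_t=k^{-1}\sum_gd_{t,j(g)}(z^t)\le2$ be the average test value of stage
$t$. For every $0\le j\le\ell$, we obtain
\begin{equation}
  d_{t,j}(z^t)\le\frac{16}{15}\Bigl(A_t+\frac1{20}\Bigr)+\frac1{20}
  \le A_t+\frac2{15}+\frac{31}{300}\le A_t+\frac14 .
  \label{eq:tests}
\end{equation}

If $F(x)$ is attained by a term other than a test, then all components equal
$F(x)$. Otherwise it is attained by a test of some stage $t$. The $k$ owners of
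that stage are distinct, so $\AT_k(x)\ge A_t\ge F(x)-1/4$ by~\eqref{eq:tests}.
This proves the gap bound.

Finally, \eqref{eq:tests} with $j=0$ gives
$z^t_{0,b_{t+1}}\ge z^t_\bullet-9/4$ for every $t$. The links give
$z^{t+1}_\bullet\ge z^t_{0,b_{t+1}}-2$, and the start term gives
$z^1_\bullet\ge5T-2$. Chaining these inequalities yields
$z^T_{0,b_{T+1}}\ge5T-2T-9T/4\ge3/4$.
\end{proof}

\subsection{Information revealed by queries}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose all polynomials and owners independently and uniformly. Suppose an
algorithm makes at most $Q<mrT/8$ queries. We show that it succeeds with
probability less than $2/3$ on this random instance. It suffices to do so with
its internal randomness fixed.

\emph{A simulated oracle.} The simulation keeps a current stage $t$, initially
$1$, and a transcript of revealed facts. Suppose the algorithm queries $(x,i)$
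during stage $t$. If $i$ belongs to a group $g$, the simulation reveals whether
$o_{t,g}=i$, and if so it also reveals $P_t(j(g))$. The first positive answer
for a pair $(t,g)$ is called a \emph{discovery}.

The query is answered using a truncated function $f_i^{(t)}$. This is obtained
from $f_i$ by deleting the links of index at least $t$, and the cone terms and
tests of stages after $t$. After answering the query that makes the $r$th
discovery of stage $t$, the simulation reveals $P_t$ and all owners of that
stage, and moves to stage $t+1$. If stage $T$ is completed, it halts.

During stage $t$, the addresses $b_1,\ldots,b_t$ and all data of earlier stages
are in the transcript. So once the facts for the current query are revealed,
$f_i^{(t)}$ is determined by the transcript. Hence each query, and the output,
is a function of the transcript that precedes it.

Condition on such a transcript during stage $t$. Each undiscovered owner of
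stage $t$ is uniform among the members of its group that have not been ruled out
during this stage. The polynomial $P_t$ is uniform subject to at most $r-1$
prescribed values at nonzero positions. By interpolation, $P_t(0)$ is uniform.
Nothing about later stages has been revealed. Thus $b_{t+1},\ldots,b_{T+1}$ are
conditionally independent and uniform on $\mathbb F_q$.

\emph{Completion is unlikely.} Call a discovery for $(t,g)$ \emph{early} if
fewer than $m/2$ members of group $g$ were ruled out before it during stage $t$.
Each query makes an early discovery with conditional probability at most $2/m$.
Any other discovery is preceded by at least $m/2$ queries to the same group
during the same stage, so there are at most $2Q/m$ of those. The expected number
of discoveries is therefore at most $4Q/m$. Completion requires $rT$
discoveries, so
\begin{equation}
  \mathbb P(\text{stage $T$ is completed})\le\frac{4Q}{mrT}<\frac12 .
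  \label{eq:complete}
\end{equation}

\emph{Guessing an address is unlikely.} Use the convention $x^{T+1,b}=0$. Call a
point $x\in\X$ that is queried or output during stage $t$ \emph{lucky} if
\begin{equation}
  \bigl(x^{s,b_s}_{0,b_{s+1}}\bigr)^2+\|x^{s+1,b_{s+1}}\|^2\ge120^{-2}
  \qquad\text{for some }s\in\{t,\ldots,T\}.
  \label{eq:lucky}
\end{equation}
Fix $x$, $s$ and $b_s$. Summed over the $q$ possible values of $b_{s+1}$, the
left side of~\eqref{eq:lucky} is at most $\|x\|^2\le R^2$. So at most
$120^2R^2=\kappa$ of those values satisfy the inequality. Each point is
therefore lucky with conditional probability at most $T\kappa/q$, and
\begin{equation}
  \mathbb P(\text{some query or the output is lucky})
  \le\frac{(Q+1)T\kappa}q\le\frac16 .
  \label{eq:guess}
\end{equation}

\emph{Comparison with the true oracle.} At a query that is not lucky, each
deleted link or test is less than $1/60$. Each deleted cone term is less than
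$1/2$, because $0\in\mathcal C$. All deleted terms are thus strictly below the
floor. It follows that $f_i=f_i^{(t)}$ near $x$, and the simulated answer is the
true one.

Outside the events in~\eqref{eq:complete} and~\eqref{eq:guess}, the true and
simulated runs therefore coincide, and the output is not lucky. Taking $s=T$
in~\eqref{eq:lucky} shows that the output has $z^T_{0,b_{T+1}}<1/120$. By
Lemma~\ref{lem:instance}, it is not in $\X_1$. So the success probability is
less than $1/2+1/6=2/3$.

An algorithm that succeeds with probability at least $2/3$ on every instance
must therefore have
\[
  Q\ge\frac{mrT}8
  \ge\frac18\cdot\frac N{2k}\cdot\frac\ell{32}\cdot
     \frac12\Bigl(\frac\kappa{\kappa_0\ell}\Bigr)^{1/3}
  =\Omega\!\left(\frac Nk\,\kappa^{1/3}\ell^{2/3}\right).
\]
Since $\ell\ge\min\{k,\kappa\}/(2\kappa_0)$, this is~\eqref{eq:lower}.
\end{proof}

\end{document}
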